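# Dynamical Regimes of Diffusion Models from Two Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biroli, Bonnaire, de Bortoli and Mézard found that a high-dimensional diffusion model driven by the exact empirical score undergoes two transitions. It selects a class at a speciation time fixed by the top covariance eigenvalue, and a training point at a collapse time fixed by an excess entropy. We give a short proof of both criteria, for Gaussian mixtures and for general data. Existing derivations of the collapse solve a random energy model. We replace that step by two one-line expectations. They show, for every data distribution, that the empirical density at a noised training point equals the population density plus the contribution of that point, up to a factor of order one. Memorization, generalization in total variation and the excess entropy curve all follow. We also make explicit the assumptions behind the general criteria, and show how the criteria fail without them.

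## Introduction

Diffusion models produce samples by running a noising process backward in time [2, 3]. Biroli, Bonnaire, de Bortoli and Mézard [1] studied this dynamics when the dimension $d$ and the number $n$ of training points are both large and the score is that of the noised training set. They found three regimes. A trajectory first behaves like noise, then commits to a class (*speciation*), and finally commits to one training point (*collapse*).

Their analysis is at the level of rigor of theoretical physics. For two Gaussian clusters, it computes the large deviations of two families of random energies and then solves the associated Random Energy Models [4]. For general data, it uses a Landau expansion and a comparison of volumes. The random energy method has since been extended to kernel density estimation [5] and to data on manifolds [6]. The closest work to ours is by Hunt, Kamb and Ganguli [7]. They rewrite the collapse criterion as "mutual information equals $\log n$" and derive it for general data and observation channels, again by random energy methods, under a tail assumption on the posterior. Speciation was related to symmetry breaking in [8], and was studied rigorously for mixtures by Li and Chen [9].

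Here we show that no energy spectrum needs to be computed. It is enough to bound the means of one likelihood ratio and of its inverse. The proof uses no rate function, replica, truncation or second-moment method.

The ingredients come from information theory. If the training set is read as a random codebook, the collapse threshold is the threshold of channel coding [10], of soft covering [11, 12] and of importance sampling [13]. Our first expectation is the one used by Yassaee, Aref and Gohari [14] to analyze a decoder that samples from the posterior. Our second is the change of measure behind converse bounds such as [15]. Our treatment of speciation in the population follows the coupling and separation idea of [9]. What we add is the combination of the two expectations into one two-sided estimate, which gives all the statements about collapse at once and carries speciation over to the empirical score.

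## Main Results and Setting

The training set consists of $n$ independent copies $(a_\mu,c_\mu)$ of a pair $(a,c)$. The vector $a\in\mathbb R^d$ has law $P_0$, and the class $c=\pm1$ has fixed probabilities $\pi_\pm>0$. We assume that $\mathbb E|a|^2\le Bd$ for a constant $B$, and that $\frac1d\log n\to\alpha\in[0,\infty)$. All limits are taken as $d\to\infty$, and random quantities converge in probability. Times may depend on $d$.

The forward process $dx=-x\,dt+\sqrt2\,dW$ started at $a$ satisfies
$$x(t)=e^{-t}a+\sqrt{\Delta_t}\,z,\qquad \Delta_t=1-e^{-2t},$$
with $z$ standard Gaussian. Let $K_t(x|a)$ be the density of $x(t)$ given $a$, and set
$$P_t(x)=\mathbb E\,K_t(x|a),\qquad P_t^e(x)=\frac1n\sum_{\mu=1}^nK_t(x|a_\mu),\qquad w_\mu(x)=\frac{K_t(x|a_\mu)}{nP_t^e(x)} .$$

As in [1], the backward process, whose drift uses the score $\nabla\log P^e_t$, is the time reversal of the forward process started at a uniformly chosen training point. Its law at time $t$ is therefore $P_t^e$. By Bayes' rule, a trajectory located at $x$ at time $t$ ends on the $\mu$-th training point with probability $w_\mu(x)$.

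The regimes are detected by cloning: one runs the backward process down to time $t$, and then continues it twice with independent noises. Given the training set, let $\phi^e(t)$ be the probability that the two clones end in the same class, and $\phi_C(t)$ the probability that they end on the same training point.

Let $\Lambda$ be the largest eigenvalue of the covariance of $P_0$, with unit eigenvector $v$. The first criterion of [1] is
$$\Lambda e^{-2t_S}=1\qquad\qquad\textbf{Speciation: }\mathrm{I\to II}.$$
We use the following two conditions on the classes.

- **(S1)** The principal component separates them: for some threshold $\theta=\theta(d)$,
$$\lim_{\varepsilon\to0}\limsup_{d\to\infty}\ \mathbb P\big(c\,(v\cdot a-\theta)\le\varepsilon\sqrt\Lambda\big)=0 .$$
- **(S2)** Samples $a^+$ and $a^-$ of the two classes can be coupled so that $\mathbb E|a^+-a^-|=O(\sqrt\Lambda)$.

Condition (S1) expresses the premise of [1] that the classes are identified by the spectrum. Condition (S2) is automatic when $\Lambda\propto d$, the case regarded as typical in [1], because $\mathbb E|a^\pm|=O(\sqrt d)$. It also holds for any $\Lambda$ if the classes are translates of each other.

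Let $s(t)$ and $s^e(t)$ be the entropies of $P_t$ and $P^e_t$, divided by $d$. Define
$$s^{sep}(t)=\frac{\log n}{d}+\frac12\log(2\pi e\Delta_t),\qquad f=s^{sep}-s,\qquad f^e=s^{sep}-s^e .$$
The second criterion of [1] is
$$f(t_C)=0\qquad\qquad\textbf{Collapse: }\mathrm{II\to III}.$$
The volume argument of [1] assumes that the typical points of $P_t$ fill a volume $e^{ds(t)}$. We express this by the equipartition condition

- **(E)** $\ \mathbb E\,\big|\frac1d\log P_t(x)+s(t)\big|\to0$ for $x\sim P_t$.

The SI Appendix shows that (E) is necessary for the collapse criterion, and that the speciation criterion can fail without (S2).

**Theorem.**

**1. Speciation.** *Assume $\alpha>0$, $\Lambda\to\infty$, (S1) and (S2). Then $\phi^e(t)\to\pi_+^2+\pi_-^2$ if $t-t_S\to+\infty$, and $\phi^e(t)\to1$ if $t-t_S\to-\infty$.*

**2. Collapse.** *Assume (E) at time $t$.*

*(a) If $\liminf f(t)>0$, then $\phi_C(t)\to0$ and $\|P_t^e-P_t\|_1\to0$.*

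*(b) If $\limsup f(t)<0$, then $\phi_C(t)\to1$ and $\|P_t^e-P_t\|_1\to2$. A trajectory started from a noised training point returns to that point with probability tending to one.*

*(c) In all cases, $f^e(t)-\max(f(t),0)\to0$.*

*Suppose also that $P_0$ has a density with $s(0)$ bounded below. If $\alpha>0$, then $f$ has a unique zero $t_C$, which is of order one. Case (a) applies when $\liminf(t-t_C)>0$, and case (b) when $\limsup(t-t_C)<0$. If $\alpha=0$, case (b) applies at every fixed $t$.*

**3. Gaussian mixtures.** *Let $\pi_\pm=\frac12$, and let class $c$ have law $\mathcal N(cm,\sigma^2\mathbf I)$, with $|m|^2=\tilde\mu^2d$ and $\sigma,\tilde\mu>0$ fixed. Let $\alpha>0$. Then all the conditions above hold, $t_S=\frac12\log d+O(1)$, and*
$$\phi^e(t_S+u)\to\frac12+\frac12\,\mathbb E\tanh\big(e^{-2u}+e^{-u}g\big),\qquad t_C=\frac12\log\Big(1+\frac{\sigma^2}{n^{2/d}-1}\Big)+o(1),$$
*where $u$ is fixed and $g$ is a standard normal variable.*

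Since $t_S\to\infty$ while $t_C$ stays bounded, the three regimes occur in the announced order. The statement for $\alpha=0$ is the curse of dimensionality.

Part 2(a) also controls whole trajectories. The empirical and population forward processes have the same transition kernel, so their laws on $[t,\infty)$ are exactly as far apart as $P^e_t$ and $P_t$. In regimes I and II, the two backward dynamics therefore agree in total variation.

## Analysis of Gaussian mixtures

We start with the two Gaussian clusters. The lemma proved along the way holds for all data, and will be reused in the next section.

**Speciation time.** Let $P_t(x,c)$ be the joint density of $x(t)$ and its class, and let $\eta=P_t(x,c)/P_t(x)$ be the posterior probability of the true class. For any $P_0$, the population cloning probability $\phi$ and the variable $\eta$ satisfy
$$\phi(t)=\sum_{c}\int\frac{P_t(x,c)^2}{P_t(x)}\,dx=\mathbb E\,\eta,\qquad \mathbb E\,\frac1\eta=\sum_c\int P_t(x)\,dx=2. \tag{1}$$

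For the mixture, $x(t)=c\,e^{-t}m+\sqrt{\Gamma_t}\,\xi$, where $\Gamma_t=\Delta_t+\sigma^2e^{-2t}$ and $\xi$ is standard Gaussian and independent of $c$. Bayes' rule gives $\eta=\frac12+\frac12\tanh(c\,e^{-t}m\cdot x/\Gamma_t)$, so
$$\phi(t)=\frac12+\frac12\,\mathbb E\tanh\big(h+\sqrt h\,g\big),\qquad h=\frac{|m|^2e^{-2t}}{\Gamma_t}.$$
This is the cloning integral of [1] in another variable. Since $\Lambda=|m|^2+\sigma^2$, we have $h\to e^{-2u}$ at $t=t_S+u$. The next section shows that $\phi^e(t)-\phi(t)\to0$ whenever $t\to\infty$, which gives the profile in part 3. Condition (S1) holds with $\theta=0$, and (S2) holds because $\Lambda\propto d$.

**Collapse time.** Draw $x$ by noising the first training point, $x=e^{-t}a_1+\sqrt{\Delta_t}\,z$, and put
$$R=\frac{P_t^e(x)}{P_t(x)},\qquad U=\frac{K_t(x|a_1)}{nP_t(x)} .$$
Thus $U$ is the first of the $n$ terms of $R$, and $w_1=U/R$. The point $x$ has law $P_t$ and is independent of $a_2,\dots,a_n$.

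The training points are exchangeable. Hence, for any function $F\geq 0$ of $x$ and the training set that is symmetric in the training points,
$$\mathbb E\,F=\mathbb E\int P^e_t(x)\,F\,dx. \tag{2}$$
Exchangeability also expresses our observables through $w_1$ and $R$:
$$\mathbb E\,\phi_C=\mathbb E\sum_\mu\int\frac{K_t(x|a_\mu)}{n}\,w_\mu(x)\,dx=\mathbb E\,w_1,\qquad \mathbb E\,\|P_t^e-P_t\|_1=2\,\mathbb E\Big(1-\frac1R\Big)_+ . \tag{3}$$

The two expectations are
$$\boxed{\ \mathbb E\,[\,R-U\mid a_1,x\,]\le1,\qquad \mathbb E\,\frac1R\le1.\ } \tag{4}$$
The first holds because each of the other $n-1$ terms of $R$ has conditional mean $1/n$. The second follows from (2), because $\int P_t^e\,(P_t/P_t^e)\le\int P_t=1$.

**Lemma.** *For any $P_0$, and for any family of probability densities in place of $K_t(\cdot|a)$:*

*(i) if $U\to0$, then $w_1\to0$ and $R\to1$;*

*(ii) if $U\to\infty$, then $w_1\to1$ and $R\to\infty$;*

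*(iii) $\mathbb E\,|\log R-\log(1+U)|\le\log3$.*

*Proof.* Let $Y=R/(1+U)$, so that $1/Y=1/R+w_1$. By (4),
$$\mathbb E\,Y\le1,\qquad \mathbb E\,\frac1Y\le1+\mathbb E\,w_1\le2. \tag{5}$$

(i) The variable $1/R$ has bounded mean, so $w_1=U/R\to0$. By (5), $\mathbb E[Y+1/Y-2]\le\mathbb E\,w_1\to0$. Since $Y+1/Y-2=(Y-1)^2/Y$, this forces $Y\to1$, and so $R\to1$.

(ii) We have $R\ge U$ and $1-w_1\le(R-U)/U$, where $R-U$ has bounded mean.

(iii) By Jensen's inequality and (5), $\mathbb E|\log Y|\le\mathbb E\log(Y+1/Y)\le\log3$. ∎

The bounds (5) say that $P_t^e(x)$ equals $P_t(x)+\frac1nK_t(x|a_1)$ up to a factor of order one. This estimate takes the place of the Random Energy Model. By (3), cases (i) and (ii) give the conclusions of parts 2(a) and 2(b). It remains only to find the size of $U$, which involves a single training point.

For the mixture, $P_t(x)=P_t(x,c_1)/\eta$ gives
$$-\log P_t(x)=\frac d2\log(2\pi\Gamma_t)+\frac{|\xi|^2}2+\log(2\eta).$$
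By (1) and Jensen's inequality, $\mathbb E|\log\eta|\le\log2$. Also $\mathbb E\big||\xi|^2-d\big|\le\sqrt{2d}$. Hence (E) holds, and
$$\log U=-\log n+\frac d2\log\frac{\Gamma_t}{\Delta_t}+\frac{|\xi|^2-|z|^2}{2}+\log(2\eta). \tag{6}$$
Averaging the formula for $\log P_t(x)$ gives
$$f(t)=\frac{\log n}d-\frac12\log\Big(1+\frac{\sigma^2}{e^{2t}-1}\Big)+O(1/d).$$
The last two terms of (6) are $o(d)$, so $U\to0$ after the zero of $f$ and $U\to\infty$ before it. Solving $f=0$ gives the value of $t_C$ in part 3. Finally, $s(0)\ge\frac12\log(2\pi e\sigma^2)$ by concavity of the entropy.

## Generalization to arbitrary data

**Speciation time.** Suppose first that $t-t_S\to-\infty$. Guess the class at time $t$ by
$$\hat c=\operatorname{sign}\big(e^tv\cdot x(t)-\theta\big).$$
The variable $e^tv\cdot x(t)$ equals $v\cdot a$ plus a Gaussian noise of standard deviation at most $e^t=o(\sqrt\Lambda)$. By (S1), $\mathbb P(\hat c\ne c)\to0$.

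Two clones can end in different classes only if one of them contradicts the guess. After averaging over the training set, the point $x(t)$ and the final class of either clone have the population law. Therefore
$$\mathbb E\,[1-\phi^e(t)]\le2\,\mathbb P(\hat c\ne c)\to0 .$$

For the other side, let $Q$ be a joint density of a point and a class. The probability that two clones disagree is
$$\Psi(Q)=\int\frac{2\,Q(x,+)\,Q(x,-)}{Q(x,+)+Q(x,-)}\,dx .$$
Both partial derivatives of $2pq/(p+q)$ lie in $[0,2]$, so $\Psi$ is $2$-Lipschitz for the $L^1$ norm.

We first compare the empirical and population cloning probabilities along any sequence $t\to\infty$. A Gaussian law maximizes entropy at a given second moment, so
$$\mathbb E\log(nU)=d\,s(t)-\frac d2\log(2\pi e\Delta_t)\le\frac d2\log\Big(1+\frac{Be^{-2t}}{\Delta_t}\Big)=o(d).$$
Moreover $\mathbb E[1/(nU)]=1$, so the negative part of $\log(nU)$ has mean at most one. Hence $\mathbb E|\log(nU)|=o(d)$. Since $\alpha>0$, this gives $U\to0$.

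Now apply the Lemma to the kernel that noises $a$ and also reveals $c$. Its variable $U$ is our $U/\eta$, which tends to zero by (1). By (i) and (3), the empirical and population joint densities of $(x(t),c)$ are at $L^1$ distance $o(1)$. The Lipschitz bound gives $\phi^e(t)-\phi(t)\to0$.

Suppose now that $t-t_S\to+\infty$. Pinsker's inequality gives $\|K_t(\cdot|a)-K_t(\cdot|a')\|_1\le e^{-t}|a-a'|/\sqrt{\Delta_t}$. Averaging over the coupling in (S2), we find that the two noised class densities are at $L^1$ distance $O(e^{-t}\sqrt\Lambda)=o(1)$. So $P_t(x,c)$ is at $L^1$ distance $o(1)$ from the product $\pi_cP_t(x)$, for which $\Psi=2\pi_+\pi_-$. Thus $\phi(t)$ and $\phi^e(t)$ both tend to $\pi_+^2+\pi_-^2$. This proves part 1.

**Collapse time.** The definitions of $U$ and $f$ give the identity
$$\frac1d\log U+f(t)=\frac{d-|z|^2}{2d}-\Big(\frac1d\log P_t(x)+s(t)\Big). \tag{7}$$
Under (E), the right side tends to zero in $L^1$. Hence $U\to0$ if $\liminf f(t)>0$, and $U\to\infty$ if $\limsup f(t)<0$. The Lemma and (3) give 2(a) and 2(b).

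For 2(c), note that $|\log(1+U)-(\log U)_+|\le\log2$. By (iii) and (7), $\frac1d\log R-(-f)_+\to0$ in $L^1$. Adding (E), we see that
$$F=\frac1d\log P_t^e(x)+s(t)-(-f(t))_+$$
satisfies $\mathbb E|F|\to0$. This function is symmetric in the training points, and
$$\int P_t^e\,F\,dx=s-s^e-(-f)_+=f^e-f_+ .$$
By (2), $\mathbb E|f^e-f_+|\le\mathbb E|F|\to0$, which is 2(c). The remaining assertions of part 2 concern only the deterministic function $f$, and are checked in Section A of the SI Appendix.

## Discussion

The collapse is a comparison between two numbers: the population density at a noised training point, and the contribution of that point to the empirical density. The bounds (5) show that the other $n-1$ points affect this comparison only through a factor of order one. No property of the data or of the noise enters at that stage, so the Lemma applies equally to other noise schedules, to discrete diffusions and to the restricted observations of [7].

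The argument also gives more than agreement to exponential order. Above $t_C$, the ratio $P_t^e/P_t$ itself tends to one at typical points. The identification of the collapse with a glass transition follows from the same formulas (SI Appendix, Section B). The value of the free energy inside the glass phase, an intermediate step in [1], is not needed, and we do not compute it.

Our results concern the exact empirical score. The experiments of [1] with trained networks, and its proposal to use the entropy criterion for approximate scores, lie outside the theorem.

# Supplementary Information (SI) Appendix

## A. Existence and uniqueness of the collapse time

Let $I(\gamma)$ be the mutual information between $a$ and $\sqrt\gamma\,a+z$, divided by $d$. Then
$$f(t)=\frac{\log n}d-I(\gamma_t),\qquad \gamma_t=\frac1{e^{2t}-1}.$$
We use one standard fact [16]: if $\mathbb E|a|^2<\infty$, then $I$ is continuous, nondecreasing and concave on $[0,\infty)$, with $I(0)=0$. Adding independent noise increases entropy, and Gaussian laws maximize it, so
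$$s(0)+\frac12\log\frac{\gamma}{2\pi e}\le I(\gamma)\le\frac12\log(1+B\gamma).$$

Assume that $s(0)$ is bounded below. For each $\gamma_1$, these bounds provide a $\gamma_2>\gamma_1$, independent of $d$, with $I(\gamma_2)\ge I(\gamma_1)+1$. By concavity, the slope of $I$ on $[0,\gamma_1]$ is at least $1/\gamma_2$. So $I$ is strictly increasing, and on bounded intervals its slope is bounded below uniformly in $d$.

If $\alpha>0$, the equation $I(\gamma)=\frac1d\log n$ therefore has a unique solution, which the two bounds confine to a fixed compact subset of $(0,\infty)$. This defines $t_C$. The slope bound shows that $f(t)$ has the sign of $t-t_C$, and stays away from zero when $t-t_C$ does. If $\alpha=0$, the slope bound gives $\limsup f(t)<0$ at every fixed $t$.

## B. Gaussian mixtures: the collapse is a condensation

The partition function $Z_{2\dots n}$ of [1] is proportional to $\sum_{\mu\ge2}K_t(x|a_\mu)$. Its ratio to its mean given $x$ is $\frac n{n-1}(R-U)$. For $t>t_C$, this ratio tends to one by the Lemma, so the quenched and annealed free energies agree.

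For $t<t_C$, let $\hat P$ be the noised empirical density of $a_2,\dots,a_n$. Since $x\sim P_t$ is independent of these points,
$$\mathbb E\min(1,R-U)\le\mathbb E\int\min(P_t,\hat P)\,dx\le\mathbb E\min(1,1/U).$$
The second inequality is (2) for a training set of size $n-1$, together with $R\ge U$ for that set.

By (6), the Chernoff bound for $\chi^2$ variables and $\mathbb E[1/\eta]=2$, the right side is exponentially small in $d$. By Markov's inequality, $R-U$ is then exponentially small with probability tending to one. The quenched free energy lies strictly below the annealed one, so condensation occurs exactly at $t_C$.

## C. The role of the hypotheses

**Equipartition is necessary.** Fix $t$, and pass to a subsequence along which $I(\gamma_t)\to\iota$. Suppose that the conclusions of 2(a) and 2(b) hold for every $\alpha>0$. The law of $L=nU$ does not depend on $n$.

- For $\alpha>\iota$, (3) gives $w_1\to0$. By (5), $U/(1+U)=w_1Y\to0$.
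- For $0<\alpha<\iota$, (3) gives $R\to\infty$. By (5), $1+U=R/Y\to\infty$.

Hence $\frac1d\log L\to\iota$. When $\iota=0$, the lower bound comes from $\mathbb E[1/L]=1$. By (7), the variable $-\frac1d\log P_t(x)-s(t)$ tends to zero in probability. It is centered, and it is bounded below by $-\frac12-I(\gamma_t)$ because $P_t\le(2\pi\Delta_t)^{-d/2}$. It therefore tends to zero in $L^1$, which is (E).

For an example where (E) fails, give the two Gaussian clusters different variances $\sigma_\pm^2$. Equation (6) holds within each class. When $\alpha$ lies strictly between the two numbers $\frac12\log(1+\sigma_\pm^2\gamma_t)$, the proof of the Lemma gives $w_1\to0$ in one class and $w_1\to1$ in the other. Then $\mathbb E\,\phi_C\to\frac12$ on a whole interval of times, and there is no single collapse time.

**A single large eigenvalue does not suffice for speciation.** Let $d$ be a power of two, and let $u_0,\dots,u_{d-1}$ be orthogonal vectors with entries $\pm1$. Choose $\ell$ with $1\ll\ell\ll d/\log d$, and put $m=\sqrt{\ell/d}\,u_0$. Take two equally likely classes,
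$$a^-=-m+\xi,\qquad a^+=m+\epsilon\,u_j+\xi ,$$
where $\xi$ is standard Gaussian, $\epsilon$ is a uniform sign, $j$ is uniform in $\{1,\dots,d-1\}$, and the three are independent.

The coordinates have bounded moments and (S1) holds. The top eigenvalue is $\Lambda=\ell+1$, and all the others are at most $2$.

Take $t$ with $e^{2t}=d/(25\log d)$, so that $t-t_S\to+\infty$. The projections $u_k\cdot x(t)/\sqrt d$, for $k\ge1$, are standard normal variables, except that in class $+$ one of them is shifted by $\pm5\sqrt{\log d}$. Testing whether their largest absolute value exceeds $2\sqrt{\log d}$ recovers the class with probability tending to one. The guessing argument used for part 1 gives $\phi^e(t)\to1$. Speciation has thus already taken place at a time where the spectral criterion predicts regime I.
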